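\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Stop}{\mathsf{Stop}}
\newcommand{\bias}{\operatorname{bias}}

\title{Gang feasibility of sporadic rigid or moldable real-time tasks\\
with constrained deadlines is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider independent sporadic Gang tasks with constrained deadlines on identical processors, with preemption and migration allowed at any instant. We prove that \emph{no exact feasibility test exists} for rigid tasks. This holds even when the number of processors (a large constant), the number of tasks, their widths, their deadlines and their periods are fixed, so that only the rational execution times are input. Release times may be real or restricted to integers. The result extends to moldable tasks, both with bounded linear speedup and with work-limited parallelism. In contrast, feasibility is decidable for malleable tasks with bounded linear speedup, and for rigid tasks it is decidable up to any positive margin in processor speed.
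\end{abstract}

\section{Introduction}\label{sec:intro}
We study hard real-time tasks on identical processors under \emph{Gang} scheduling, where a job occupies several processors at the same instants. The most basic question about such a system is its \emph{feasibility}: can every set of jobs that the tasks may release be scheduled, in any way at all, without a deadline miss? Feasibility is the standard against which schedulers and sufficient tests are measured. We show that for sporadic tasks with constrained deadlines no algorithm answers this question.

\paragraph{Related Work.}
Goossens and Berten~\cite{GB} carried the notions of rigid, moldable and malleable jobs over to recurrent tasks. They observed that priority-driven Gang schedulers are not predictable, and they obtained exact tests for periodic rigid tasks under four predictable fixed-priority variants by bounding the interval to be simulated. They proposed moldable tasks as the next step. For sporadic Gang tasks there are sufficient tests for particular schedulers, see e.g.~\cite{DL}.

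Exact \emph{feasibility} tests are known in several neighboring models. A finite set of rigid jobs can be handled by linear programming, following B{\l}a\.zewicz et al.~\cite{BDW}. For implicit deadlines and a fixed number of processors, Goossens and Richard~\cite{GR} give an optimal polynomial-time algorithm for periodic rigid tasks, and Collette et al.~\cite{CCG} give a linear-time test for sporadic malleable tasks with work-limited parallelism. The closest result is due to Bonifaci and Marchetti-Spaccamela~\cite{BM}. For \emph{sequential} sporadic tasks with constrained deadlines and integer parameters, they prove that feasibility is decidable, that infeasibility has a witness of at most doubly exponential length, and that preemptions at integer instants suffice.

On the negative side, Ahmed and Anderson~\cite{AA} prove intractability results for soft real-time Gang scheduling. Schedulability is undecidable for task automata~\cite{FKPY}, where a timed automaton controls the releases and reacts to job completions. We know of no earlier result that settles whether feasibility is decidable for sporadic Gang tasks with constrained deadlines.

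\paragraph{This Research.}
We allow preemption at any instant and assume constrained deadlines throughout. Our main result is that feasibility of sporadic rigid tasks is undecidable on a fixed, large number of processors (Theorem~\ref{thm:rigid}). None of the three results quoted from~\cite{BM} therefore extends to rigid tasks (Corollary~\ref{cor:main}). Scheduling anomalies play no part in this, since feasibility refers to no particular scheduler and is preserved when jobs become shorter. We prove the same undecidability for moldable tasks (Theorem~\ref{thm:moldable}), in particular under the performance model of~\cite{CCG}, which~\cite{GB} suggests for them. Adapting the method of~\cite{BM}, we then show that decidability returns for malleable tasks with bounded linear speedup (Theorem~\ref{thm:malleable}), and for rigid tasks if any speed margin is tolerated (Theorem~\ref{thm:margin}).

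The proof has two parts. First, on a fully loaded platform, rigid jobs can exchange processor time only in proportions dictated by their widths. We use this to multiply the vector of unfinished work by a stochastic matrix once per period, so that the schedule follows a probabilistic automaton. Second, sporadic tasks have no offsets and no control structure, so their jobs may be released in unintended positions. We make the releases select the matrices, and we ensure that every misplaced job has enough slack.

\paragraph{Paper Organization.}
Section~\ref{sec:model} gives the model. Section~\ref{sec:linear} realizes linear maps by Gang schedules, and Section~\ref{sec:sync} embeds them in a sporadic task system. Section~\ref{sec:exact} draws the consequences for exact tests, and Section~\ref{sec:conclusion} concludes.

\section{Model and Definitions}\label{sec:model}
\subsection{Parallel Terminology}
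The \emph{width} of a job is the number of processors it occupies while running. Following~\cite{GB}, a task is \emph{rigid} if the widths of its jobs are given, \emph{moldable} if the scheduler chooses one width for each job, and \emph{malleable} if the scheduler may change the width at any time. All jobs of one of our rigid tasks have the same width.

\subsection{Task and Job Model}
A system $\tau=\{\tau_1,\dots,\tau_n\}$ runs on $m$ identical processors. A rigid task $\tau_i=(v_i,C_i,D_i,T_i)$ has a width $v_i$, an execution time $C_i$, a relative deadline $D_i$ and a period $T_i$. Here $C_i$ is rational, the other parameters are positive integers, and $0<C_i\le D_i\le T_i$. The \emph{laxity} of $\tau_i$ is $D_i-C_i$.

A job of $\tau_i$ released at a real time $r\ge0$ must run for $C_i$ time units in its \emph{window} $[r,r+D_i)$. It is \emph{present} throughout its window, and \emph{suspended} whenever it is present but not running. A finite job set is \emph{legal} if the releases of each $\tau_i$ are at least $T_i$ apart. A \emph{schedule} is a piecewise constant choice of running jobs of total width at most $m$. Preemptions and migrations are free. The schedule is \emph{valid} if every job completes in its window. A \emph{slot} is an interval $[t,t+1)$ with $t$ an integer.

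\begin{definition}[Feasibility]
A system is \emph{feasible} if every legal job set has a valid schedule.
\end{definition}

Jobs shorter than $C_i$ need no separate treatment, since their unused time can be left idle. Admitting infinite job sets changes nothing either, by compactness: between consecutive releases or deadlines, only the total time given to each allocation of the processors matters.

A moldable or malleable task also has a rational \emph{speed function} $g_i$. A job running on $j$ processors for $t$ time units completes $g_i(j)\,t$ of its $C_i$ units of work. We call $v_i$ the \emph{nominal} width and normalize $g_i(v_i)=1$.

\begin{definition}[Speedup models]
A task has \emph{bounded linear speedup} if $g_i(j)=\min(j,v_i)/v_i$. It is \emph{work-limited}~\cite{CCG} if $g_i(j)$ is strictly increasing, $g_i(j)/j$ is strictly decreasing, and $g_i(j+1)-g_i(j)$ is non-increasing.
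\end{definition}

\begin{lemma}\label{lem:integer}
A rigid or malleable system is feasible if every legal job set with integer releases has a valid schedule.
\end{lemma}
\begin{proof}
Take any legal job set, and let $0=f_0<\dots<f_k=1$ include the fractional parts of its releases. Fix $a<k$ and put $I_t\equals[t+f_a,t+f_{a+1})$ for integer $t$. The window of a job of $\tau_i$ released at $r$ contains the intervals $I_t$ with $\lceil r-f_a\rceil\le t<\lceil r-f_a\rceil+D_i$. Replacing every release $r$ by $\lceil r-f_a\rceil$ gives a legal job set, because the periods are integers. Take a valid schedule for it and compress each slot $[t,t+1)$ into $I_t$. Every original job then receives the fraction $f_{a+1}-f_a$ of its work inside its window. Doing this for all $a$ gives a valid schedule.
\end{proof}

\subsection{Probabilistic Automata}
The emptiness problem for probabilistic automata was shown undecidable by Nasu and Honda~\cite{NH}. We use the following form of this result. Vectors are rows. For a word $w=\sigma_1\cdots\sigma_h$ with $h\ge0$ we write $M_w\equals M_{\sigma_1}\cdots M_{\sigma_h}$.

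\begin{theorem}[Rote {\cite[Theorem 1(b)]{Rote}}]\label{thm:rote}
There are fixed rational doubly stochastic $7\times7$ matrices $M_1,\dots,M_6$ for which the following is undecidable: given a rational probability vector $p$, is there a word $w$ with $(pM_w)_1>1/7$?
\end{theorem}

We call $p$ \emph{safe} if there is no such word. Let $N$ be a common denominator of the entries of the six matrices, and let $u\equals(1/7,\dots,1/7)$. Notice that $uM_\sigma=u$.

\section{Linear Maps in Gang Schedules}\label{sec:linear}
In this section jobs are placed where we want them, and they compete for prescribed amounts of processor capacity. Section~\ref{sec:sync} removes both assumptions.

\subsection{Registers and Links}
We use seven \emph{inner registers} $a_1,\dots,a_7$ of weight $N$, and $7N$ \emph{outer registers} $b_{i,k}$ ($1\le i\le7$, $1\le k\le N$) of weight $1$. Number the registers $0,1,2,\dots$, outer ones first, and let $\omega_r$ be the weight of register $r$. Put $G\equals14N+1$, which exceeds the total weight. Register $r$ consists of two tasks $r^-$ and $r^+$, of widths
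\[
v(r^-)\equals G\,3^r,\qquad v(r^+)\equals G\,3^r+\omega_r .
\]
This is the digit encoding familiar from subset-sum reductions. Let $V$ be the total width of all register tasks. The outer tasks have total width $V_{\mathrm{out}}=G(3^{7N}-1)+7N$, which is less than the width of any inner task.

\begin{definition}[Opening]
An \emph{opening} $(c,\rho)$ is a stretch of $\rho$ time units during which register tasks of total width at most $c$ may run. The running set may change during the opening. Its \emph{capacity} is $c$ and its \emph{area} is $c\rho$. A set of register tasks \emph{fills} it if their total width is exactly $c$.
\end{definition}

\begin{definition}[Link]
A \emph{link} $(r;P)$ consists of a register $r$ and a set $P$ of other registers of total weight $\omega_r$. Its opening has duration $2$ and capacity $G\sum_{s\in P\cup\{r\}}3^s+\omega_r$.
\end{definition}

\begin{lemma}\label{lem:fill}
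An opening whose capacity is the width of a register task is filled only by that task. The opening of a link $(r;P)$ is filled by exactly two sets,
\[
\{r^+\}\cup\{s^-:s\in P\}\qquad\text{and}\qquad\{r^-\}\cup\{s^+:s\in P\}.
\]
\end{lemma}
\begin{proof}
A set $S$ with $n_s\in\{0,1,2\}$ tasks from each register $s$ has width $G\sum_s n_s3^s+\sum_{s^+\in S}\omega_s$. The second sum is less than $G$. The width therefore determines this sum and every $n_s$, which gives the first claim. A set that fills the opening of $(r;P)$ has one task from each register of $P\cup\{r\}$ and no others, and its plus tasks have total weight $\omega_r$. If it contains $r^+$, it has no other plus task. Otherwise it must contain $s^+$ for every $s\in P$.
\end{proof}

\subsection{Frames}
For each letter $\sigma$, partition the outer registers into sets $B_{\sigma,1},\dots,B_{\sigma,7}$ such that $B_{\sigma,j}$ contains exactly $NM_\sigma(i,j)$ of the registers $b_{i,1},\dots,b_{i,N}$. This is possible because the rows of $M_\sigma$ sum to $1$. Each set has $N$ elements because the columns sum to $1$. Choose an element $b^*_{\sigma,j}$ in each set.

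A \emph{frame} is a list of openings. It is specified by the registers that take part in it, by a set of links, and by a \emph{preset} $z_r$ for each of these registers. We use the following frames, where all presets not shown are $0$.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Frame & Registers & Links & Presets\\ \hline
$\Start$ & inner & none & $z_{a_j}=p_j-1/7$\\ \hline
$\Step_\sigma$ & all & $(a_j;B_{\sigma,j})$ for all $j$, and & \\
 & & $(b;\{b^*_{\sigma,j}\})$ for all $j$ and $b\in B_{\sigma,j}\setminus\{b^*_{\sigma,j}\}$ & \\ \hline
$\Split$ & all & $(a_i;\{b_{i,1},\dots,b_{i,N}\})$ for all $i$ & \\ \hline
$\Stop$ & inner & $(a_j;\{a_7\})$ for $j\le6$ & $z_{a_1}=1$, $z_{a_7}=-1$\\ \hline
\end{tabular}
\end{center}
We call $\Start$ and $\Step_\sigma$ \emph{left} frames, and $\Split$ and $\Stop$ \emph{right} frames. In every frame $\sum_r\omega_rz_r=0$.

Put $E\equals N+8$, and let $d_r$ be the number of links of the frame that involve $r$. The frame consists of:
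\begin{itemize}
\item the opening of each of its links;
\item two \emph{padding} openings $(v(r^+),E-d_r+z_r)$ and $(v(r^-),E-d_r-z_r)$ for each register $r$ taking part;
\item for $\Start$ and $\Stop$ only, a \emph{bypass} opening $(V_{\mathrm{out}},2E)$.
\end{itemize}
All durations are positive, since $d_r\le\max(N,6)$ and $|z_r|\le1$.

A frame is \emph{used exactly} if its link and padding openings are filled at all times. By Lemma~\ref{lem:fill}, an exact use amounts to a free choice of $\theta_e\in[-1,1]$ for each link $e$: the first set of the lemma runs for $1+\theta_e$ time units and the second for $1-\theta_e$. In the link and padding openings, $r^+$ then runs for $E+\bias(r)$ time units and $r^-$ for $E-\bias(r)$, where
\begin{equation}\label{eq:bias}
\bias(r)\equals z_r+\sum_{e=(r;P)}\theta_e-\sum_{e=(s;P),\ r\in P}\theta_e .
\end{equation}
The \emph{inner bias} is the vector $(\bias(a_1),\dots,\bias(a_7))$. In $\Start$ it equals $p-u$.

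\begin{lemma}\label{lem:frames}
Let $x=y-u$, where $y$ is a probability vector.
\begin{enumerate}
\item $\Split$ has an exact use with inner bias $-x$. In any such use, $\bias(b_{i,k})=x_i$ for all $i,k$.
\item $\Step_\sigma$ has an exact use with $\bias(b_{i,k})=-x_i$ for all $i,k$. In any such use, the inner bias is $xM_\sigma$.
\item $\Stop$ has an exact use with inner bias $-x$ if and only if $x_1\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The link of $a_i$ must have $\theta=-x_i$, and this value lies in $[-1,1]$.

(2) Each link contributes $0$ to the weighted sum $\sum_r\omega_r\bias(r)$. Each link of $\Step_\sigma$ lies within one of the disjoint sets $\{a_j\}\cup B_{\sigma,j}$. Hence every exact use satisfies
\begin{equation}\label{eq:conserve}
N\bias(a_j)+\sum_{b\in B_{\sigma,j}}\bias(b)=0 .
\end{equation}
Put $x'\equals xM_\sigma=yM_\sigma-u$. With the stated outer biases, \eqref{eq:conserve} gives $\bias(a_j)=\sum_ix_iM_\sigma(i,j)=x'_j$.

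For existence, take $\theta=x'_j$ on $(a_j;B_{\sigma,j})$ and $\theta=x'_j-x_i$ on $(b_{i,k};\{b^*_{\sigma,j}\})$. These values are differences of probabilities, so they lie in $[-1,1]$. By~\eqref{eq:bias}, every register other than the $b^*_{\sigma,j}$ has the required bias. By~\eqref{eq:conserve}, so do the $b^*_{\sigma,j}$.

(3) We have $\bias(a_1)=1+\theta\ge0$, so $x_1\le0$ is necessary. If $x_1\le0$, take $\theta=-x_1-1$ on the link of $a_1$, and $\theta=-x_j$ on the link of $a_j$ for $2\le j\le6$. These values lie in $[-1,1]$. The biases sum to $0$, as do the entries of $x$, so $\bias(a_7)=-x_7$ as well.
\end{proof}

\subsection{Chains}
\begin{definition}[Chain]
A \emph{chain} is a sequence $L_0R_0L_1R_1\cdots L_hR_h$ of left frames $L_t$ and right frames $R_t$. Each inner task has one job for every pair $(L_t,R_t)$, and each outer task has one job for every pair $(R_t,L_{t+1})$. The chain is \emph{solvable} if every job can be given $2E$ time units in the openings of its two frames.

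The \emph{chain of the word} $w=\sigma_1\cdots\sigma_h$ has $L_0=\Start$, $L_t=\Step_{\sigma_t}$ for $t\ge1$, $R_t=\Split$ for $t<h$, and $R_h=\Stop$.
\end{definition}

\begin{lemma}\label{lem:solvable}
If $p$ is safe, then every chain is solvable.
\end{lemma}
\begin{proof}
Define
\[
x^t\equals\begin{cases}
p-u&\text{if $L_t=\Start$;}\\
x^{t-1}M_\sigma&\text{if $t>0$, $L_t=\Step_\sigma$ and $R_{t-1}=\Split$;}\\
0&\text{otherwise.}
\end{cases}
\]
Each $x^t$ is $0$ or of the form $pM_w-u$, so $x^t_1\le0$. By Lemma~\ref{lem:frames} we can use $L_t$ exactly with inner bias $x^t$, and $R_t$ exactly with inner bias $-x^t$. In the second case we give $b_{i,k}$ the bias $-x^{t-1}_i$ in $L_t$, and in the third case the bias $0$. Time assigned to a task that has no job is left idle.

For each inner job the two biases cancel, so it receives $2E$. The same holds for each outer job between a $\Split$ and a $\Step_\sigma$. Every other outer job has $\Start$ or $\Stop$ as one of its frames, and receives $2E$ in the bypass.
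\end{proof}

\begin{lemma}\label{lem:area}
In the chain of a word, no job can use a bypass. The total area of the other openings is $2E$ times the sum of the widths of all jobs.
\end{lemma}
\begin{proof}
The first and last frames have only inner jobs, which are too wide for a bypass. By considering the exact use with all $\theta_e=0$, we see that the link and padding openings of a frame have area
\[
\sum_r\bigl((E+z_r)v(r^+)+(E-z_r)v(r^-)\bigr)=E\sum_r\bigl(v(r^+)+v(r^-)\bigr),
\]
since $\sum_r\omega_rz_r=0$. The sums range over the registers taking part. In the chain of a word, these are exactly the registers that have jobs in the frame. Each job belongs to two frames, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:word}
If the chain of $w$ is solvable, then $(pM_w)_1\le1/7$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:area}, a solution uses every frame exactly and gives every job exactly $2E$. The biases of a register in the two frames of one of its jobs are therefore opposite. The inner bias of $L_0$ is $p-u$. By induction and parts (1) and (2) of Lemma~\ref{lem:frames}, the inner bias of $L_t$ is $pM_{\sigma_1\cdots\sigma_t}-u$. So the inner bias of the final $\Stop$ is $-(pM_w-u)$, and part (3) gives the claim.
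\end{proof}

\section{Synchronization}\label{sec:sync}
We now build a sporadic system $\tau(p)$ in which the register tasks face chains and nothing harder. It has three more kinds of tasks. \emph{Fillers} cut every slot into phases with different numbers of free processors. \emph{Selectors} have no laxity, and their total width in a slot determines which phases constrain the registers. A wide \emph{gate} task activates these constraints, and it has time to step aside when too few selectors are present.

\subsection{The Task System}
Let $\Delta$ be the largest total duration of a frame. It does not depend on $p$, and $\Delta\ge2E$. Put
\[
U\equals V+1,\quad H\equals64U+2,\quad \varepsilon\equals\frac1{80H},\quad \gamma\equals\frac\varepsilon7,\quad q\equals\frac{2E\gamma}{\Delta}\le\gamma .
\]
For each \emph{level} $\ell\in\{0,\dots,32\}$ we define a list of openings, called its \emph{menu}.
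\begin{itemize}
\item For $0\le\ell\le7$, the menu is the single opening $(V,7\gamma)$.
\item Each level $8\le\ell\le23$ carries a frame: $\Start$ for $\ell\in\{8,15\}$, $\Step_\sigma$ for $\ell=8+\sigma$, $\Split$ for $\ell=16$, and $\Stop$ for $17\le\ell\le23$. The menu consists of the openings of that frame, with durations multiplied by $\gamma/\Delta$, and two equally long openings of capacity $0$ that bring the total duration to $7\gamma$.
\item For $24\le\ell\le31$, the menu is $(0,\gamma),(0,\gamma),(V,5\gamma)$.
\item For $\ell=32$, the menu consists of $H$ copies of $(0,(1-32\varepsilon)/H)$.
\end{itemize}
A \emph{phase} $(\ell,c,\rho)$ is an entry $(c,\rho)$ of the menu of level $\ell$; repeated entries are distinct phases. Each menu of level at most $31$ lasts $\varepsilon$, so the durations of all phases sum to $1$. The tasks of $\tau(p)$ are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
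\hline
Task & $v$ & $C$ & $D$ & $T$\\ \hline
one filler per phase $(\ell,c,\rho)$ & $(32+\ell)U+c+1$ & $1-\rho$ & 1 & 1\\ \hline
seven choice tasks & $U$ & 1 & 1 & 4\\
left marker & $8U$ & 3 & 3 & 5\\
right marker & $16U$ & 3 & 3 & 5\\ \hline
gate & $32U$ & $4-79\varepsilon$ & 4 & 5\\ \hline
inner tasks $r^\pm$ & $v(r^\pm)$ & $4-18\gamma+q$ & 4 & 5\\
outer tasks $r^\pm$ & $v(r^\pm)$ & $3-14\gamma+q$ & 3 & 5\\ \hline
\end{tabular}
\end{center}
The number $m$ of processors is the total width of the fillers minus $1$. Notice that $p$ affects only the execution times of the fillers that belong to padding openings of $\Start$.

The choice tasks and the markers are the \emph{selectors}. When releases are integers, the \emph{level of a slot} is the total width of the selectors present in it, divided by $U$. It lies in $\{0,\dots,31\}$. A \emph{block} is the window of a gate job. We say that a phase is \emph{in force} at an instant if its filler is not running, while all other fillers and all present selectors are running.

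\begin{lemma}\label{lem:phase}
Suppose that the phase $(\ell,c,\rho)$ is in force in a slot of level $\lambda$. Without the gate, all register tasks fit on the remaining processors. Moreover:
\begin{enumerate}
\item if $\ell<\lambda$, the gate does not fit;
\item if $\ell=\lambda$, the gate fits and leaves exactly $c$ processors;
\item if $\ell>\lambda$, the gate and all register tasks fit together.
\end{enumerate}
\end{lemma}
\begin{proof}
The fillers and selectors leave $(32+\ell-\lambda)U+c$ processors. All claims follow from $0\le c\le V<U$ and $\lambda\le31$.
\end{proof}

\subsection{Intended Releases}
For $w=\sigma_1\cdots\sigma_h$, put $\sigma_0\equals0$ and define a job set $J(w)$. Every filler is released at each integer from $0$ to $5h+3$. For each $t=0,\dots,h$:
\begin{itemize}
\item the gate, the left marker and the inner tasks are released at $5t$, and the right marker at $5t+1$;
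\item if $t<h$, the outer tasks are released at $5t+3$;
\item $\sigma_t$ choice tasks are released at $5t$; if $t=h$, one other choice task is released at $5t+3$; the remaining choice tasks are released at $5t+1$.
\end{itemize}
This set is legal. The levels of the four slots of each block sum to $3\cdot8+3\cdot16+7=79$, and the two middle slots have level at least $24$. The levels of the first and last slots of block $t$ carry the frames $L_t$ and $R_t$ of the chain of $w$.

\begin{lemma}\label{lem:intended}
If $J(w)$ has a valid schedule, then the chain of $w$ is solvable.
\end{lemma}
\begin{proof}
Consider a slot of a block. The fillers cannot all run together, and their laxities sum to $1$. So exactly one filler is suspended at each instant, and each is suspended for exactly its laxity. Selectors run whenever they are present. Hence each phase $(\ell,c,\rho)$ is in force for exactly $\rho$ time units.

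In a slot of level $\lambda$, the gate is suspended during the phases of level below $\lambda$ (Lemma~\ref{lem:phase}), which last $\lambda\varepsilon$. Over a block this uses its whole laxity $79\varepsilon$, so it runs at all other times. During the phases of level $\lambda$, the register jobs are therefore restricted to the openings of the menu of level $\lambda$.

An inner job is thus suspended for at least $2\gamma$ in each middle slot. In each end slot there are $7\gamma$ time units during which it can run only in the openings of the frame. So it receives at most $4-18\gamma$ outside its two frames, and at least $q$ inside them. Similarly, an outer job receives at most $3-14\gamma$ outside its two frames, and at least $q$ inside them. Multiplying these times by $\Delta/\gamma$ solves the chain.
\end{proof}

\subsection{Arbitrary Releases}
\begin{lemma}\label{lem:arbitrary}
If every chain is solvable, then $\tau(p)$ is feasible.
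\end{lemma}
\begin{proof}
By Lemma~\ref{lem:integer}, it suffices to schedule a legal job set with integer releases.

\emph{Blocks.} Distinct blocks are separated by at least one slot. A choice task is present in at most one slot of a block. Two windows of a marker are separated by at least two slots. Hence a marker is present in at most three slots of a block, and if it is present in three, these form the window of one job.

Call a block \emph{loose} if some marker is present in at most two of its slots. The slot levels sum to at most $79$ in any block, and to at most $71$ in a loose block. In a block that is not loose, each marker occupies the first three slots or the last three. If the two markers occupy different triples, the block is \emph{oriented}. It is \emph{forward} if the left marker comes first, and \emph{backward} otherwise.

Call the two end slots of an oriented block \emph{heavy}. The level of one carries a left frame and the level of the other a right frame. The left frame comes first exactly when the block is forward. Every slot of a non-loose block that is not heavy has both markers or neither, so its level is at least $24$ or at most $7$.

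Two oriented blocks that start at $t$ and $t+5$ have the same orientation. Indeed, the marker released at $t+1$ cannot be released again at $t+5$. Consider a maximal sequence of oriented blocks whose starts are $5$ apart. Its frames form a chain, read from left to right if the blocks are forward and from right to left if they are backward. Fix a solution of each of these chains.

\emph{The schedule.} In every slot we go through all phases in a fixed order, each for its duration. We suspend the filler of the current phase and run all other present fillers and selectors. Processors meant for an absent or completed job stay idle, so the counts of Lemma~\ref{lem:phase} apply.

In a slot of level $\lambda$, a present gate job is suspended during the phases of level below $\lambda$. In a loose block it is also suspended during the phases of level $\lambda$. Otherwise it runs. This suspends it for at most $79\varepsilon$ in a non-loose block, and for at most $(71+4)\varepsilon$ in a loose block. So all filler, selector and gate jobs complete.

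By Lemma~\ref{lem:phase}, we can run all present register jobs at all times, with one exception: the phases of level $\lambda$ in a slot of level $\lambda$ of a non-loose block. If that slot is heavy, we follow the fixed chain solution in the openings of its frame, and run no register job in the other two openings. If it is not heavy, we run all register jobs in the opening of capacity $V$ and none in those of capacity $0$. A register job thus loses at most $7\gamma$ in a heavy slot, at most $2\gamma$ in any other slot of a block, and nothing outside the blocks.

\emph{Register jobs.} Heavy slots are never adjacent, so the window of a register job contains at most two of them. An inner job has laxity $18\gamma-q\ge17\gamma$. There are three cases.
\begin{enumerate}
\item Its window contains at most one heavy slot. Then it loses at most $7\gamma+3\cdot2\gamma=13\gamma$.
\item Its window contains heavy slots of two different blocks. Then it also contains a slot outside all blocks, and the job loses at most $16\gamma$.
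\item Its window is an oriented block. Then it is an inner job of a chain. It receives $q$ in its two frames, and loses at most $18\gamma-q$.
\end{enumerate}
An outer job has laxity $14\gamma-q\ge13\gamma$. If its window contains at most one heavy slot, it loses at most $11\gamma$. Otherwise its window consists of the last slot of an oriented block, a slot outside all blocks, and the first slot of another oriented block. These blocks start $5$ apart, so the job is an outer job of a chain and loses at most $14\gamma-q$. In all cases the job completes.
\end{proof}

\subsection{Moldable Variant}
Every task of $\tau(p)$ has laxity less than $1/H$, and its width satisfies $v_i+1\le H$. We use this to show that choosing other widths does not help the scheduler. Let $n$ be the number of tasks of $\tau(p)$, and put $\delta\equals q/(21n^2U)$.

\begin{lemma}\label{lem:moldable}
Make the tasks of $\tau(p)$ moldable, with speed functions such that
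\begin{equation}\label{eq:speeds}
g_i(v_i)=1,\qquad g_i(j)\le1-\frac1{v_i+1}\ \text{ for } j<v_i,\qquad g_i(j)\le1+\delta\ \text{ for all } j.
\end{equation}
If $J(w)$ has a valid moldable schedule, then the chain of $w$ is solvable.
\end{lemma}
\begin{proof}
A job below its nominal width completes at most $D_i(1-1/H)\le D_i-1/H<C_i$ units of work. So every job has at least its nominal width. Every job runs for at least $C_i/(1+\delta)\ge C_i-4\delta$ time units, so it is suspended for at most its laxity plus $4\delta$.

Consider a slot of a block and a phase of duration $\rho$. The fillers still cannot all run together. So this phase is in force unless another filler or a present selector is suspended. The laxities of these jobs sum to $1-\rho$, so the phase is in force for at least $\rho-4n\delta$ time units. If its level is below that of the slot, the gate is suspended during that time, as before.

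Suppose that some filler, selector or gate job of this block is wider than nominal. Take a slot in which that job is present, and let $\lambda$ be its level. Since $\lambda\ge8$, there are two phases of level $\lambda$ with capacity $0$ and duration at least $\gamma$. Choose one whose filler is not the widened job. While it is in force, the nominal widths of the running fillers, the selectors and the gate sum to exactly $m$. So the gate cannot run then either. There are at most $n$ phases in each of the four slots. The gate is therefore suspended for at least
\[
79\varepsilon+\gamma-16n^2\delta>79\varepsilon+4\delta,
\]
where we used $20n^2\delta<q\le\gamma$. This is a contradiction.

All filler, selector and gate jobs in blocks thus have nominal width. As in Lemma~\ref{lem:intended}, the register jobs are restricted by the menus, and none can use a bypass. A register job at its nominal width $v$ takes an area of at least $vq$ from its two frames. A wider one takes at least $(v+1)(q-4\delta)>vq$, because $4\delta(v+1)\le4\delta U<q$. By Lemma~\ref{lem:area}, the available area is exactly the sum of the values $vq$. So the register jobs also have nominal width, each receives $q$ in its frames, and the chain is solvable.
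\end{proof}

\section{Exact Feasibility Tests}\label{sec:exact}
\subsection{Rigid and Moldable Tasks}
The two preceding sections combine into our main result.

\begin{theorem}\label{thm:rigid}
There are fixed integers $m$, $n$ and $v_i,D_i,T_i$ $(1\le i\le n)$, with $D_i\le T_i\le5$, for which the following is undecidable: given rational $C_1,\dots,C_n$, is the sporadic rigid system with tasks $(v_i,C_i,D_i,T_i)$ feasible on $m$ identical processors? The same holds if releases are restricted to integers.
\end{theorem}
\begin{proof}
The system $\tau(p)$ is computable from $p$, and only its execution times depend on $p$. If $p$ is safe, $\tau(p)$ is feasible by Lemmas~\ref{lem:solvable} and~\ref{lem:arbitrary}. If $(pM_w)_1>1/7$, then $J(w)$ has no valid schedule by Lemmas~\ref{lem:word} and~\ref{lem:intended}, and its releases are integers. Theorem~\ref{thm:rote} completes the proof.
\end{proof}

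By rescaling time, feasibility is also undecidable on these $m$ processors when all task parameters are integers given as input.

Remark that a high utilization is not needed. Take any $m>128U$ and drop the fillers of level $32$. Give the filler of each other phase $(\ell,c,\rho)$ the width $m-(32+\ell)U-c$ and the execution time $\rho$. These fillers are wider than $m/2$, so they run one at a time. A phase of level at most $31$ is now the time during which its filler runs, and it leaves the same number of processors as before. At other times all remaining tasks fit. The proofs of Lemmas~\ref{lem:intended} and~\ref{lem:arbitrary} then apply, also with any smaller $\varepsilon$. Since $\sum_iv_iC_i/D_i\le32\varepsilon m+64U$, the utilization in Theorem~\ref{thm:rigid} can be kept below any prescribed positive fraction of $m$.

\begin{theorem}\label{thm:moldable}
Theorem~\ref{thm:rigid} also holds for moldable tasks with bounded linear speedup, and for work-limited moldable tasks. In both cases the speed functions are fixed.
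\end{theorem}
\begin{proof}
Bounded linear speedup satisfies~\eqref{eq:speeds}. So does
\[
g_i(j)\equals\begin{cases}(j+1)/(v_i+1)&\text{if $j\le v_i$;}\\ 1+\delta(j-v_i)/m&\text{if $j\ge v_i$.}\end{cases}
\]
On the real interval $[0,m]$ this formula is strictly increasing, concave, and positive at $0$. Hence $g_i(j)/j$ is strictly decreasing and $g_i$ is work-limited.

In both models, if $p$ is safe, the rigid schedules remain valid. If $p$ is not safe, some $J(w)$ has no valid schedule by Lemmas~\ref{lem:word} and~\ref{lem:moldable}.
\end{proof}

\subsection{What Remains Decidable}
A \emph{$k$-tick schedule} changes its allocation only at multiples of $1/k$. A system is \emph{$k$-tick feasible} if every legal job set with integer releases has a valid $k$-tick schedule. The next lemma is the finite-state argument of~\cite{BM}.

\begin{lemma}\label{lem:tick}
Given a rigid or malleable system and a positive integer $k$, $k$-tick feasibility is decidable.
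\end{lemma}
\begin{proof}
Encode a job set as a word whose letter at position $t$ is the set of tasks released at time $t$. The legal words that extend to the last deadline form a regular language. Those with a valid $k$-tick schedule are accepted by a nondeterministic finite automaton. For each present job it stores the time to the deadline and the work received, both of which take finitely many values, and it guesses the $k$ allocations of each slot. Inclusion of regular languages is decidable.
\end{proof}

\begin{theorem}\label{thm:malleable}
Feasibility is decidable for sporadic constrained-deadline malleable tasks with bounded linear speedup.
\end{theorem}
\begin{proof}
Choose $k$ such that every $kv_iC_i$ is an integer, and take a job set with integer releases. As in Horn's construction~\cite{Horn}, a valid schedule yields a flow. Each job of $\tau_i$ sends $kv_iC_i$ units to the ticks of its window, at most $v_i$ to each tick, and each tick receives at most $m$ units. An integral flow then exists, and it is a valid $k$-tick schedule. By Lemma~\ref{lem:integer}, feasibility is therefore the same as $k$-tick feasibility, and Lemma~\ref{lem:tick} applies.
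\end{proof}

\begin{theorem}\label{thm:margin}
There is an algorithm which, given a sporadic constrained-deadline rigid system, $m$, and a rational $s>1$, correctly reports either that the system is infeasible or that it is feasible on $m$ processors of speed $s$.
\end{theorem}
\begin{proof}
Choose $k$ with $2^nD_i/k\le(1-1/s)C_i$ for all $i$. Test whether the system with execution times $C_i/s$ is $k$-tick feasible. If it is, the original system is feasible at speed $s$, by Lemma~\ref{lem:integer}.

Conversely, suppose that the original system is feasible, and take a valid schedule of a job set with integer releases. In each slot, round the total time given to each of the at most $2^n$ sets of tasks down to a multiple of $1/k$, and run these sets one after another. A job of $\tau_i$ loses at most $2^nD_i/k$, so it still receives $C_i/s$. Hence the test can fail only on an infeasible system.
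\end{proof}

Together with Theorem~\ref{thm:rigid}, these tools also show that the usual routes to an exact test are closed.

\begin{corollary}\label{cor:main}
For the rigid systems of Theorem~\ref{thm:rigid}:
\begin{enumerate}
\item there is no computable function $B$ such that every infeasible $\tau$ has a legal job set, with integer releases in $[0,B(\tau)]$, that has no valid schedule;
\item every algorithm that accepts only feasible systems fails to accept some feasible system, even if it is allowed to run forever;
\item some feasible system is not $k$-tick feasible for any $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Whether a job set with integer releases has a valid schedule is a linear program, with one variable for each slot and each set of present jobs of total width at most $m$ (cf.~\cite{BDW}). A function $B$ as in (1) would therefore decide feasibility. By Lemma~\ref{lem:integer}, enumerating these job sets eventually detects every infeasible system. Running this enumeration alongside an algorithm that accepts exactly the feasible systems would also decide feasibility, which proves (2). For (3), apply (2) to the algorithm that tests $k$-tick feasibility for $k=1,2,\dots$ and accepts at the first success.
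\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
We have shown that sporadic constrained-deadline Gang tasks, with preemption at arbitrary instants, admit no exact feasibility test when they are rigid or moldable. With bounded linear speedup this settles the question for all three classes of recurrent tasks defined in~\cite{GB}: only the malleable class has an exact test. For rigid tasks, a fixed tick or any positive speed margin restores decidability.

Two questions remain. Our number of processors is exponential in $N$ and hence very large, and we do not know whether feasibility of rigid tasks is decidable on two processors. We also leave open the case of work-limited malleable tasks with constrained deadlines, to which neither our reduction nor the flow argument applies.

\end{document}
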